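\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Msg}{\mathsf{Msg}}
\newcommand{\Grp}{\mathsf{Grp}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\fresh}[1]{{::}\,#1\,{::}\ }

\begin{document}

\begin{frontmatter}

\title{Decidability of Unbounded-Session Reachability in Guarded Protocols
with Exclusive-Or and Diffie-Hellman Exponentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tools such as Maude-NPA search for attacks over an unbounded number of
sessions, with fresh nonces and modulo algebraic properties. Their state
space reductions often make the search finite, but do not guarantee it.
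We prove that reachability of an attack pattern is decidable for well-formed
\emph{guarded} protocols with finitely many agents. Roughly, a role is
guarded if each cryptographic term that depends on one of its unknowns binds
all of them. A role may have any number of unknowns and combine them by
exclusive-or. At most one unknown is a Diffie-Hellman element. The role may
raise it to its own fresh exponents, and may apply a long-term exponent to it
only inside a hash that also covers the element. Exponents form an Abelian
group, unknowns are not used as exponents, and group elements are not
multiplied. There is no bound on sessions, nonces or message size, and no
tagging or acyclicity condition. The attack pattern need not be guarded.
The proof reduces every attack to one described by a graph of bounded
treewidth. We also show that two natural relaxations are undecidable.
In particular, exclusive-or with fresh nonces is undecidable even for roles
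that handle one unknown at a time.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Maude-NPA analyzes cryptographic protocols under three demanding assumptions
at once: the number of sessions is unbounded, nonces are really fresh, and the
intruder may exploit algebraic laws such as those of exclusive-or and
Diffie-Hellman exponentiation. Escobar, Meadows and Meseguer \cite{EMM}
describe the reductions that make its backwards search practical, among them
grammars, transition subsumption and the super-lazy intruder. On each of their
five benchmarks the reduced search space turns out to be finite. This cannot
happen for every protocol, because the general problem is undecidable
\cite{EG,DLMS}. Their work thus raises the question of which protocols admit a
guaranteed reduction to a finite problem that keeps all three assumptions.

Most known decidability results give up one of the three. With a bounded
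number of sessions, both exclusive-or \cite{CKRTxor,CS,RSS} and
exponentiation \cite{CKRTdh,MS} are decidable. With nonces replaced by
finitely many constants, exclusive-or is decidable for protocols that copy at
most one unknown value per step \cite{CC,SV}. The reductions of K\"usters and
Truderung \cite{KT} also work on a Horn clause abstraction. With unbounded
sessions and fresh nonces there are decidable classes for the standard
Dolev-Yao primitives, defined by tagging, typing or acyclicity conditions
\cite{Lowe,RS,Fro,CCD}.

Two results come closer. D'Osualdo and Stutz \cite{DS} allow exclusive-or, but
they bound the size of messages and require protocols to be depth-bounded,
which excludes unbounded chains of secret nonces. Dougherty and Guttman
\cite{DG} decide security goals in a richer Diffie-Hellman algebra than ours,
without exclusive-or, for protocols that transmit only group elements of the
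form $g^x$. The general methods in current tools are semi-decision procedures
\cite{DHRS,GSB}.

In this paper we prove that \emph{reachability of any well-formed attack
pattern is decidable for guarded protocols} (Theorem~\ref{thm:main}), in the
model of Section~\ref{sec:model}. Guardedness is a condition on each role
taken separately. It asks that each cryptographic term bind either all the
unknowns of the role or none, as happens when a handshake hashes or signs its
whole transcript. It also limits a role to one unknown group element and
restricts the use of long-term exponents on it. Sessions may feed one another
without limit and build arbitrarily deep terms and arbitrarily long sums of
secret nonces. We know of no earlier decidability result with exclusive-or and
fresh nonces that allows this. Since the attack pattern need not be guarded,
the theorem also covers the addition of a bounded number of sessions of
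arbitrary well-formed roles.

The proof has three parts, each with a counterpart in \cite{EMM}. First,
redundant sessions are merged, much as redundant states are subsumed. Second,
every free choice of the intruder is eliminated, which is the aim of the
super-lazy intruder. Third, the remaining attacks are shown to be tree-like,
so that a tree automaton can represent them, as grammars represent infinite
sets of terms. The word ``guarded'', and the link between guards and tree-like
models, come from guarded logic \cite{ANB,Gra}. The use of treewidth to decide
reachability follows \cite{MP}. These ideas do not apply directly here. A
session may create a nonce before receiving its unknowns, so sessions can
depend on each other cyclically, and the intruder can detect a cycle of any
length by summing along it. We therefore bound the treewidth of the attack
itself, by a dimension argument, instead of unravelling it.

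Section~\ref{sec:background} recalls the two general theorems we need, and
Section~\ref{sec:model} defines the model and the class.
Section~\ref{sec:reduction} carries out the reduction, and
Section~\ref{sec:decision} gives the decision procedure.
Section~\ref{sec:limits} proves two undecidability results, one of which shows
that the restriction of \cite{CC} no longer suffices once nonces are fresh.
Section~\ref{sec:conclusions} lists what remains open.

\section{Background on Treewidth and Logic}\label{sec:background}

A \emph{tree decomposition} of a graph is a tree labelled by sets of vertices,
called bags, such that each vertex and each edge lies in some bag, and the
bags containing a given vertex form a subtree. Its width is the largest bag
size minus one. The \emph{treewidth} of a graph is the least width of a tree
decomposition. Every clique lies in some bag, and adding $m$ vertices raises
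the treewidth by at most $m$.

\begin{theorem}[Excluded Grid {\cite{RobSey}}]\label{thm:grid}
There is a computable function $g$ such that every graph without the
$m\times m'$ grid as a minor has treewidth at most $g(m,m')$.
\end{theorem}

The treewidth of a relational structure is that of the graph joining distinct
elements that appear in a common tuple. CMSO is monadic second-order logic
with predicates for the cardinality of a set modulo a constant. The next
theorem is proved by reduction to emptiness of a finite tree automaton.

\begin{theorem}[{\cite{Cou,CE}}]\label{thm:cmso}
Given a finite relational signature, a CMSO sentence and a number $w$, it is
decidable whether the sentence has a finite model of treewidth at most $w$.
\end{theorem}

\section{The Execution Model}\label{sec:model}

We use strands, as in \cite{EMM}. The algebra differs from the Diffie-Hellman
example of that paper in that exponents have inverses, decryption is modelled
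by pattern matching, and there are only two sorts.

\subsection{Messages and the Intruder}

The sorts are $\Msg$, for messages, and $\Grp$, for group elements. We fix a
finite set of free function symbols, each \emph{public} or \emph{private},
with result sort $\Msg$ and arguments of either sort. A \emph{name} is a
constant or one of infinitely many \emph{nonces}. Values and atoms are defined
together.
\begin{itemize}
\item An \emph{atom} is a name or a \emph{compound} atom $f(v_1,\dots,v_r)$,
where $r\geq1$ and the $v_j$ are values of the right sorts.
\item A $\Msg$ value is a finite linear combination of atoms over
$\mathbb F_2$. Its addition is exclusive-or, written $\oplus$ or $+$.
\item A $\Grp$ value is a finite combination $\sum_i c_i\hat r_i$ of names
$r_i$ with integer coefficients. It stands for $g^{\prod_i r_i^{c_i}}$. Thus
$0$ is the generator $g$, and $v+\hat r$ is $v$ raised to the exponent $r$.
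\end{itemize}
The \emph{support} of a value is the set of atoms with nonzero coefficient. An
atom \emph{occurs} in a value if it is in the support or occurs in an argument
of an atom of the support. We fix a linear order on atoms in which $a<b$
whenever $a$ occurs in an argument of $b$.

We write $K\vdash v$ if $v$ can be obtained from the set $K$ and the values
$0$ of both sorts by the following rules.
\begin{itemize}
\item[(X)] From $\Msg$ values $v$ and $v'$ obtain $v\oplus v'$.
\item[(E)] From a $\Grp$ value $v$ and a name $r$ obtain $v\pm\hat r$.
\item[(C)] From the \emph{premises} $v_1,\dots,v_r$ obtain
$f(v_1,\dots,v_r)$, if $f$ is public.
\item[(A)] From $f(v_1,\dots,v_r)$ and all $v_j$ with $j\in J$ obtain $v_i$,
for each triple $(f,J,i)$ in a given finite set.
\end{itemize}
These rules express tuples, hashes, symmetric encryption with arbitrary keys,
and public-key encryption and signatures with one symbol per agent.

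Some symbols may be declared \emph{key derivation symbols}. Such a symbol
$\kappa$ has two leading $\Grp$ arguments and no rule (A), and its second
premise in (C) is $v_1+v_2$ instead of $v_2$. So $\kappa(v,\hat a,\dots)$ is a
hash of the element $v$ together with $v$ raised to the exponent $a$.

Let $e$ be a nonce and $w$ a value in which $e$ does not occur. We write
$[e:=w]$ for the homomorphism that replaces $e$ by $w$ in the sort of $w$, and
by $0$ in the other sort. The following is checked rule by rule.

\begin{lemma}\label{lem:hom}
Every map from nonces to nonces preserves $\vdash$. If $K\cup\{e\}\vdash v$,
then $K[e:=w]\vdash v[e:=w]$, provided that $w$ is a $\Msg$ value deducible
from $K[e:=w]$, or a $\Grp$ value whose support consists of names deducible
from $K[e:=w]$.
\end{lemma}

\subsection{Strands and Attacks}

\emph{Terms} are built like values, with \emph{fresh variables} in place of
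nonces and with sorted \emph{unknowns}. A $\Msg$ term is a sum of distinct
unknowns and atomic terms. A $\Grp$ term is $m$ or $X+m$, where $X$ is an
unknown and $m$ is an integer combination of constants and fresh variables. A
term is \emph{open} if it contains an unknown and \emph{closed} otherwise. The
second argument of a key derivation symbol must be closed.

A \emph{strand} $\fresh{n_1,\dots,n_j}[u_1^\pm,\dots,u_l^\pm]$ is a sequence
of inputs $u^-$ and outputs $u^+$ of $\Msg$ terms, with fresh variables
$n_1,\dots,n_j$. A \emph{session} of a strand assigns distinct nonces to its
fresh variables and values to its unknowns. We assume throughout that strands
are \emph{well-formed}: in every session, each nonce that occurs in an output
belongs to the session or occurs in an earlier input. This holds whenever a
principal can compute its outputs from its earlier inputs, its own nonces and
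constants.

A \emph{protocol} is a finite set of strands, called \emph{roles}. There are
finitely many agents, with a copy of each role for each choice of agents.
Initial knowledge and intruder nonces are provided by roles such as $[u^+]$
and $\fresh{n}[n^+]$. We close the protocol under prefixes, so that all
sessions can be taken to be complete. An \emph{attack pattern} is a finite set
of strands, which may share unknowns. It is run only once, so it uses private
constants instead of fresh variables. We count it as a single session $*$, and
call all other sessions \emph{ordinary}.

\begin{definition}[Attack]
An \emph{attack} consists of the session $*$, finitely many sessions of roles
with pairwise disjoint sets of nonces, and an interleaving of all their
strands in which each input is deducible from the earlier outputs. The pattern
is \emph{reachable} if an attack exists.
\end{definition}

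To ask whether the intruder learns a term, one appends that term as an input
to a strand of the pattern.

\subsection{Guarded Protocols}

\begin{definition}[Guards and Pivots]
Let $p$ be an open atomic subterm of a role. An argument of $p$ is
\emph{linear} if none of its summands is an open atomic term. The term $p$ is
a \emph{guard} if each unknown of the role is a sum of linear arguments of $p$
and a closed term. A \emph{pivot} of $p$ is an open atomic summand of an
argument of $p$ whose value differs, in every session, from the values of the
other open atomic summands of that argument.
\end{definition}

In particular, the only open atomic summand of an argument is a pivot.

\begin{definition}[Guarded Protocol]\label{def:guarded}
A protocol is \emph{guarded} if in each role:
\begin{itemize}
\item[(G1)] every open atomic subterm is a guard or has a pivot; and
\item[(G2)] there is at most one $\Grp$ unknown, and no $\Grp$ term contains
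both this unknown and a constant.
\end{itemize}
\end{definition}

Prefixes of guarded roles are guarded, since a prefix with an open atomic term
contains a guard and hence all the unknowns. Sums at the top level of a
message are not restricted.

\begin{example}
A role with one unknown satisfies (G1) if no argument has two open atomic
summands. This covers the Needham-Schroeder public-key protocol and Lowe's
correction of it. It also covers the Diffie-Hellman roles of \cite{EMM}:
\begin{gather*}
\fresh{r,r'}[\,\langle a,b,\hat r\rangle^+,\ \langle b,a,X\rangle^-,\
\mathit{enc}(X+\hat r,\mathit{sec}(a,r'))^+\,],\\
\fresh{r}[\,\langle a,b,Y\rangle^-,\ \langle b,a,\hat r\rangle^+\,].
\end{gather*}
Bob's last input is followed by no output, so it matters only in the attack
pattern. A role with long-term exponent $c$ may also use $\kappa(X,\hat c)$.
\end{example}

\begin{example}
The following roles with two unknowns are guarded. The first is the responder
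of a signed key exchange. The second updates a token and releases a masked
value.
\begin{gather*}
\fresh{n,r}[\,\langle x,X\rangle^-,\
\langle n,\hat r,\mathit{sig}_b(x,X,n,\hat r),h'(x,n,X+\hat r)\rangle^+\,],\\
\fresh{n}[\,t(x,y)^-,\ t(y\oplus n,h(x,y))^+,\ (x\oplus n)^+\,].
\end{gather*}
The role $[\,t(x,y)^-,t(f(x),y)^+\,]$, which increments one of two counters,
is not guarded, because $f(x)$ does not bind $y$.
\end{example}

\section{Reduction to Tree-Like Attacks}\label{sec:reduction}

Fix a guarded protocol $\caP$ and an attack pattern. \emph{Bounded} will mean
bounded by a number computable from these two.

Let $C$ consist of the constants and of those atomic subterms of $\caP$ and of
the pattern that contain no unknown and no fresh variable. The \emph{terms} of
a session are its messages, its unknowns, its fresh variables, the members of
$C$ and the $\Grp$ term $0$, closed under taking atomic summands and
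arguments. Let $D$ bound their number. A \emph{node} is a pair $(s,u)$ of a
session and one of its terms, and $\val{s,u}$ is its value. It is an
\emph{atom node} if $u$ is atomic. The values of the atom nodes of $s$ are the
\emph{local atoms} of $s$. We call them open or closed atoms of $s$ according
to the term.

The closed atoms of $s$ form a set $C\cup N_s$, where each atom of $N_s$
contains a nonce of $s$ and no other nonce. The sets $N_s$ are therefore
disjoint, and $N_*=\emptyset$. Put $B=C\cup\bigcup_sN_s$. Each of the sets
$C\cup N_s$ and $B$ contains every atom that occurs in one of its members.

\begin{definition}[Reduced Attack]
A \emph{coincidence} is a pair of atom nodes with equal values, a pair of
$\Grp$ nodes with equal values, or a $\Msg$ node with value $0$. An attack is
\emph{reduced} if it has the fewest possible sessions and, among attacks whose
sessions have the same roles and nonces, the most coincidences.
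\end{definition}

If the pattern is reachable, there is a reduced attack. We fix one for the
rest of this section.

\subsection{Merging Redundant Sessions}

\begin{lemma}\label{lem:twins}
Let $s\neq t$ be sessions of the same role, and let $\theta$ replace the
nonces of $t$ by the corresponding nonces of $s$. Then
$\theta\val{s,x}\neq\theta\val{t,x}$ for some unknown $x$. Consequently, no
guard has the same value in $s$ and in $t$.
\end{lemma}

\begin{proof}
Otherwise apply $\theta$ to the whole attack. Inputs remain deducible by
Lemma~\ref{lem:hom}, and $s$ and $t$ now have the same messages. Keeping only
the earlier copy of each of their events gives an attack with fewer sessions.
For the last claim, write each unknown as a sum of arguments of the guard and
a closed term, and apply $\theta$.
\end{proof}

\subsection{Eliminating the Intruder's Choices}

A lazy intruder \cite{BMV,EMM} postpones a choice until some unification
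constrains it. We show that in a reduced attack every value is so constrained.

\begin{example}
In a session of $[\,x^-,h(x\oplus c)^+\,]$, the intruder may choose for $x$ a
long sum of known messages. If $h(x\oplus c)$ equals no other atom node, the
choice $x=0$ works as well, and it creates a coincidence.
\end{example}

\begin{definition}[Marking]
A \emph{marking} $\eta$ of sort $\sigma$ assigns $0$ or $1$ to each unknown of
sort $\sigma$ in each session, and $0$ to the other unknowns. The \emph{mark}
of a node is the sum modulo $2$ of the marks of the unknowns among its
summands. The marking is \emph{compatible} if:
\begin{itemize}
\item corresponding arguments of atom nodes with equal values have equal
marks;
\item $\Grp$ nodes with equal values have equal marks; and
\item $\Msg$ nodes with value $0$ have mark $0$.
\end{itemize}
\end{definition}

We also use a graph $\caG$ whose vertices are the $\Grp$ unknowns of all
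sessions and an extra vertex $\bot$. Each $\Grp$ node belongs to its unknown,
or to $\bot$ if it is closed. Each pair of $\Grp$ nodes with equal values
gives an edge between their vertices.

The first half of part (c) below is familiar from the analysis of bounded
sessions \cite{CKRTxor,RSS}. Part (a) says more, because it also determines
which sums of local atoms are used.

\begin{proposition}\label{prop:rigid}
In a reduced attack:
\begin{itemize}
\item[(a)] every compatible marking is zero;
\item[(b)] $\caG$ is connected;
\item[(c)] every atom that occurs in the value of a node is local to some
session, and the coefficients in values of $\Grp$ nodes are bounded in
absolute value, say by $M$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\eta$ is a nonzero compatible marking of sort $\sigma$. We
construct an attack with the same roles and nonces and more coincidences. Let
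$e$ be a new nonce. In sums we write $e$ also for $\hat e$ when $\sigma=\Grp$.

\emph{Step 1: add $e$ to the marked nodes.}
If a compound atom $b$ is the value of an atom node, let $\mu_j(b)$ be the
mark of the $j$th argument of that node. This is well defined by
compatibility. For other compound atoms let $\mu_j(b)=0$. Define $\varphi$ to
be the identity on names and on $\Grp$ values, linear on $\Msg$ values, and,
for $b=f(v_1,\dots,v_r)$,
\[
\varphi(b)=f\bigl(\varphi(v_1)+\mu_1(b)e,\ \dots,\ \varphi(v_r)+\mu_r(b)e\bigr).
\]
Give each unknown the new value $\varphi\val{s,x}+\eta(s,x)e$. By induction on
$u$, the new value of every node $(s,u)$ is
\begin{equation}\label{eq:shift}
\varphi\val{s,u}+\eta(s,u)\,e .
\end{equation}
So all coincidences persist. An intruder who knows $e$ can add and remove
multiples of $e$ in either sort. Hence, by induction on derivations, if $v$
was deducible at some point of the attack, then $\varphi(v)$ is deducible at
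that point from $e$ and the new outputs. Each new input is therefore deducible
from $e$ and the earlier new outputs.

\emph{Step 2: locate $e$.}
Suppose that $e$ occurs in the new value $v$ of a node. We claim that some
node of mark $1$ has a new value $v_0+e$, with $e$ not occurring in $v_0$,
which is either $v$ itself or a premise of a compound atom occurring in $v$.

If no compound atom occurring in $v$ contains $e$, the given node will do, by
\eqref{eq:shift}. Otherwise take the least such atom. It has the form
$\varphi(b)$. One of its arguments $\varphi(v_j)+\mu_j(b)e$ contains $e$,
while $\varphi(v_j)$ does not, by minimality. So $\mu_j(b)=1$, and this
argument is the new value of a node of mark $1$. That node is open, so
position $j$ is not the second position of a key derivation symbol, and the
argument is a premise.

\emph{Step 3: eliminate $e$.}
We now apply a substitution $[e:=w]$, which preserves all coincidences. We
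choose it so that a node of mark $1$ becomes $0$ (if $\sigma=\Msg$) or becomes
equal to a node of mark $0$ (if $\sigma=\Grp$). By compatibility this
coincidence is new, which gives the contradiction.

If $e$ occurs in no message, apply Step 2 to a marked unknown and take
$w=-v_0$. The messages do not change, and the inputs are deducible without $e$
by Lemma~\ref{lem:hom} for $[e:=0]$.

Otherwise consider the first event whose message contains $e$. It is an input,
by well-formedness. Let $K$ be the set of earlier outputs, in which $e$ does
not occur. Only rule (C) creates compound atoms. So if a compound atom
containing $e$ occurs in a value deducible from $K\cup\{e\}$, then its
premises are deducible from $K\cup\{e\}$. Step 2 thus gives a node of mark $1$
with value $v_0+e$ such that $K\cup\{e\}\vdash v_0+e$. Applying $[e:=0]$ shows
that $K\vdash v_0$, and that the earlier inputs are deducible without $e$.

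If $\sigma=\Msg$, take $w=v_0$. By Lemma~\ref{lem:hom} the result is an
attack, and the node has become $0$. This proves (a) for $\Msg$ markings.

Before treating $\sigma=\Grp$ we draw a consequence. Let $a$ be an atom that
is local to no session. Marking each $\Msg$ unknown by the coefficient of $a$
in its value gives a compatible marking, which must be zero. So supports of
$\Msg$ nodes consist of local atoms. Arguments of local atoms are values of
nodes. Hence every compound atom occurring in the value of a node is local,
and by \eqref{eq:shift} the same is true after Step 1.

Now let $\sigma=\Grp$. Call a $\Grp$ value \emph{old} if it is $v'+z$, where
$v'$ is $0$ or an argument of an atom occurring in $K$, and the support of $z$
consists of names deducible from $K$. By induction on derivations from $K$,
every deducible $\Grp$ value is old, and so is every $\Grp$ argument of an atom
that occurs in a deducible value and is not headed by a key derivation symbol.
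Hence $v_0=v'+z$ as above. By the previous paragraph $v'$ is the new value of
a node. That node has mark $0$, since $v'$ does not contain $e$. Take $w=-z$.
By Lemma~\ref{lem:hom} the result is an attack, and the node of mark $1$ now
has value $v'$. This completes (a).

For (b), the indicator function of a component of $\caG$ that misses $\bot$
would be a nonzero compatible marking.

For (c), follow a simple path in $\caG$ from an unknown to $\bot$. It
expresses the value of the unknown as a signed sum of closed parts $m$ of
$\Grp$ nodes: at most two nodes for each unknown on the path, and one closed
node. So only local names appear. A nonce appears only in closed parts of its
own session, which has at most one $\Grp$ unknown. By (G2), a constant appears
in the closed part of an open $\Grp$ node only in the session $*$. We may
therefore take $M=(2k_0+4)M_0$, where $k_0$ is the number of $\Grp$ unknowns of
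the pattern and $M_0$ bounds the coefficients in $\Grp$ terms.
\end{proof}

\subsection{The Sharing Graph}

\begin{example}
Starting from $t(0)$, successive sessions of
$\fresh{n}[\,t(x)^-,t(x\oplus n)^+\,]$ produce
$t(n_1\oplus\dots\oplus n_i)$ for $i=1,2,\dots$. Each nonce occurs in all
later sessions, so the graph joining sessions to the nonces they contain has
unbounded treewidth. However, only consecutive sessions share a local atom
outside $B$.
\end{example}

\begin{definition}[Sharing Graph]
The graph $H$ has the ordinary sessions as vertices. Two of them are adjacent
if they have a common local atom outside $B$. For an ordinary session $s$:
\begin{itemize}
\item its \emph{level} $\ell(s)$ is the largest atom outside $B$ in the
supports of the values of its unknowns, or $-\infty$ if there is none;
\item $F(s)$ is the set of sessions $t\neq s$ that have a nonce occurring in
the value of an unknown of $s$;
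\item $s$ is \emph{anchored} if one of its open atoms lies in $B$.
\end{itemize}
\end{definition}

The next lemma shows that guardedness prevents cancellation from hiding an
unknown. Call a set $P$ of atoms \emph{upward closed} if it contains every
atom in which a member of $P$ occurs.

\begin{lemma}\label{lem:prop}
Let $s$ be ordinary, and let $P$ be upward closed and contain no closed atom
of $s$. Suppose that $P$ meets the supports of the values of the unknowns of
$s$, and let $a$ be the largest atom in which it does so. Then every open
atomic term $p$ of $s$ has a value in $P$ that is larger than $a$. If $p$ is a
guard, then $a$ is in the support of an argument of $\val{s,p}$. If $q$ is a
pivot of $p$, then $\val{s,q}$ is in the support of an argument of
$\val{s,p}$.
\end{lemma}

\begin{proof}
Use induction on $p$. If $p$ is a guard, write an unknown whose support
contains $a$ as a sum of arguments and a closed term. Since $a$ is not a closed
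atom, it is in the support of one of these arguments. If $q$ is a pivot, then
$\val{s,q}$ is in $P$ and larger than $a$, by induction. So it cancels neither
with a closed summand nor with an atom of an unknown. By definition it does not
cancel with another open atomic summand. In both cases $\val{s,p}$ is in $P$
and larger than $a$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $s$ be ordinary.
\begin{itemize}
\item[(a)] If $b$ is an open atom of $s$ and $t\neq s$, then $t\in F(s)$ iff a
nonce of $t$ occurs in $b$.
\item[(b)] An atom outside $B$ is local to $s$ iff it is larger than $\ell(s)$
and lies in the support of a node of $s$.
\item[(c)] If $s$ is anchored, then $\ell(s)=-\infty$, $|F(s)|\leq1$, and some
guard of $s$ has its value in $B$.
\end{itemize}
\end{lemma}

\begin{proof}
A nonce of $t$ can enter $b$ only through an unknown. For the converse in (a),
apply Lemma~\ref{lem:prop} to the set of atoms in which a nonce of $t$ occurs.

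Applied to the complement of $B$, that lemma shows that if
$\ell(s)\neq-\infty$, then all open atoms of $s$ are outside $B$ and larger
than $\ell(s)$. The support of a node consists of local atoms and atoms from
the supports of unknowns. This gives (b) and the first claim of (c). The
second claim follows from (a), since an atom of $B$ contains nonces of at most
one session.

Finally, take a smallest open atomic term $p$ with value in $B$. Suppose it
has a pivot $q$. Then $\val{s,q}$ occurs in $\val{s,p}$, or cancels with a
closed summand, or cancels with an atom of an unknown. In each case it lies in
$B$, contrary to the choice of $p$. So $p$ is a guard.
\end{proof}

A local atom outside $B$ is open, so part (a) implies:
\begin{equation}\label{eq:F}
\text{if $s,s'$ are adjacent and $t\notin\{s,s'\}$, then
$t\in F(s)\iff t\in F(s')$.}
\end{equation}

\begin{lemma}\label{lem:count}
\leavevmode
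\begin{itemize}
\item[(a)] For a set $T$ of at most two sessions, the number of ordinary
sessions $s$ with $\ell(s)=-\infty$ and $F(s)\subseteq T$ is bounded.
\item[(b)] The number of ordinary sessions to which a given atom $b\notin B$ is
local is bounded, say by $\Delta$. Hence $H$ has bounded degree.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The values of the unknowns of such a session are combinations of atoms of
$C\cup N_s\cup\bigcup_{t\in T}N_t$, with bounded coefficients. By
Lemma~\ref{lem:twins}, two sessions outside $T$ cannot have the same role and
the same coefficients.

(b) By (a) with $T=\emptyset$, we may ignore the sessions $s$ whose unknowns
are all supported in $C\cup N_s$. For any other $s$, apply
Lemma~\ref{lem:prop} to the complement of $C\cup N_s$. Let $b=\val{s,p}$. If
$p$ is not a guard, the value of a pivot $q$ lies in the support of an
argument of $b$, and all larger atoms of that support are local to $s$. So
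$\val{s,q}$ is among the $D$ largest atoms in the support of some argument of
$b$. Repeating this at most $D$ times, we find a guard of $s$ whose value lies
in a set of bounded size that depends only on $b$. By Lemma~\ref{lem:twins},
the role, the guard and its value determine $s$.
\end{proof}

\begin{lemma}\label{lem:adjacent}
Let $s$ and $t$ be adjacent, with $\ell(t)\leq\ell(s)$ and $s$ not anchored.
Let $b_{st}$ be their least common local atom outside $B$. Then $b_{st}$ is
the value of a guard of $s$, and its arguments are linear combinations of
values of unknowns of $s$ and closed atoms of $s$. If $\ell(t)<\ell(s)$, then
$\ell(s)$ is local to $t$.
\end{lemma}

\begin{proof}
Let $b_{st}=\val{s,p}$. All open atoms of $s$ are outside $B$ and larger than
$\ell(s)$. The arguments of $b_{st}$ are values of nodes of $t$. So an open
atom of $s$ in the support of such an argument would be local to $t$, by
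Lemma~\ref{lem:basic}(b), and smaller than $b_{st}$. This is impossible. But
open atoms of $s$ cannot cancel with closed atoms or with atoms of unknowns.
Hence in each argument of $p$ the open atomic summands cancel among
themselves. So the arguments have the stated form, $p$ has no pivot, and $p$
is a guard.

If $\ell(t)<\ell(s)$, then $\ell(s)$ is in the support of an argument of
$b_{st}$ by Lemma~\ref{lem:prop}. It is local to $t$ by
Lemma~\ref{lem:basic}(b).
\end{proof}

A \emph{layer} is a connected component of the subgraph of $H$ induced by the
sessions of one level. By Lemmas~\ref{lem:basic}(c) and~\ref{lem:adjacent},
the neighbors of a layer that have a smaller level all have the level of the
layer as a local atom. So they form a clique of size at most $\Delta$.

Now build $H$ by adding layers in order of increasing level. Each layer either
starts a new component or is attached to a clique, and so components never
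merge. Thus each component of $H$ has exactly one \emph{root layer}, that is,
one layer with no neighbor of smaller level. The anchored sessions of a
component have level $-\infty$ and so lie in its root layer.

\subsection{The Treewidth of a Layer}

\begin{lemma}\label{lem:anchored}
A layer contains a bounded number of anchored sessions.
\end{lemma}

\begin{proof}
Take a simple path within the layer between anchored sessions $s_1$ and $s_2$.
Let $s$ be on the path and $t\in F(s)$. Since $t\neq s$, one of the two
subpaths from $s$ to the ends avoids $t$. By \eqref{eq:F},
$t\in F(s_1)\cup F(s_2)$, a set with at most two elements. So the path has
bounded length, by Lemma~\ref{lem:count}(a). The claim follows because $H$ has
bounded degree.
\end{proof}

The other sessions of a layer pass their unknowns to one another through
invertible linear maps, each adding its own closed atoms. They can form long
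cycles. The next proof shows that each tight connection between two groups of
sessions uses up one of boundedly many dimensions.

\begin{lemma}\label{lem:layer}
Layers have bounded treewidth, and so does $H$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:anchored} it suffices to treat a layer with its anchored
sessions removed. Call this graph $L$. Regard $\Grp$ values as vectors over
$\mathbb Q$. A \emph{space} will be a pair of vector spaces, one for each
sort, and its dimension is the sum of the two dimensions.

For $S\subseteq L$, let $\pi_S$ delete the coordinates in
$C\cup\bigcup_{s\in S}N_s$. Let $X_s$ be spanned by the values of the unknowns
of $s$. For an edge $st$ of $L$, let $U_{st}$ be the image under
$\pi_\emptyset$ of the span of the arguments of $b_{st}$.
Lemma~\ref{lem:adjacent} applies to both ends of the edge. With the definition
of a guard it gives
\[
\pi_{\{s\}}U_{st}=\pi_{\{s\}}X_s,\qquad \pi_{\{t\}}U_{st}=\pi_{\{t\}}X_t .
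\]
So for connected $S$ the space $W_S=\pi_SX_s$ does not depend on the choice of
$s\in S$. Its dimension $d(S)$ is at most $k$, the largest number of unknowns
in a role.

\emph{Claim.} There is a bound $\Delta'$ such that, if disjoint connected sets
$S_1$ and $S_2$ are joined by more than $\Delta'$ edges, then
$d(S_1\cup S_2)<\max(d(S_1),d(S_2))$.

Put $S=S_1\cup S_2$ and suppose that the inequality fails. Then both
surjections $\pi_S\colon W_{S_i}\to W_S$ are bijections. Let $st$ be any edge
between the two sets. We have $\pi_{S_i}U_{st}=W_{S_i}$ and
$\pi_SU_{st}=W_S$. A vector $u\in U_{st}$ is determined by $\pi_{S_1}u$ and
$\pi_{S_2}u$, because the sets $N_s$ are disjoint. These two vectors are the
unique preimages of $\pi_Su$ in $W_{S_1}$ and $W_{S_2}$. Hence $U_{st}$ is the
same space $U$ for all edges between $S_1$ and $S_2$.

The arguments of all the corresponding atoms $b_{st}$ therefore lie in the
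span of $U$ and $C$, which has bounded dimension. Its $\Msg$ part has bounded
size. A rational space of dimension $j$ contains at most $(2M+1)^j$ integer
vectors with coefficients in $[-M,M]$, since it projects injectively onto some
$j$ coordinates. By Proposition~\ref{prop:rigid}(c) there are thus boundedly
many such atoms $b_{st}$. Each accounts for at most $\Delta^2$ edges. This
proves the claim.

Suppose that $L$ had as a minor the grid with $\Delta'+1$ rows and $2^{k+1}$
columns. The branch sets of any $2^j$ consecutive columns have a connected
union $S$, and $d(S)\leq k-j$ by the claim and induction on $j$. For $j=k+1$
this is absurd. So $L$ has bounded treewidth, by Theorem~\ref{thm:grid}.

Finally, add the layers of $H$ in order of increasing level. When a layer is
attached to a clique $Z$, put $Z$ into every bag of a decomposition of the
layer, and link that decomposition to an existing bag containing $Z$. The
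resulting width exceeds the largest width of a layer by at most $\Delta$.
\end{proof}

\subsection{The Remaining Links}

The graph $H$ omits equalities with closed atoms, and the equalities that
determine group elements replayed by the intruder. We add only as many of
these as are needed.

An edge of $\caG$ is \emph{internal} if it comes from corresponding arguments
of two atom nodes of ordinary sessions with equal values. A \emph{class} is a
connected component of $\caG$ restricted to its internal edges. It is
\emph{free} if it does not contain $\bot$. Each $\Grp$ unknown of $*$ forms a
free class by itself.

\begin{lemma}\label{lem:class}
Every other free class lies within one component $Q$ of $H$. Such a component
contains no other free class and no anchored session.
\end{lemma}

\begin{proof}
The $\Grp$ unknown of a role is a summand of an argument of each of its
guards. By Lemma~\ref{lem:basic}(c), the $\Grp$ unknown of an anchored session
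is therefore joined to $\bot$ by an internal edge. So the sessions of a free
class are not anchored, its edges come from atoms outside $B$, and it lies
within one component $Q$.

Let $s$ have its unknown in the class, and let $t$ be a neighbor with
$\ell(t)\leq\ell(s)$. By Lemma~\ref{lem:adjacent}, the value of a guard of $s$
is local to $t$. So an internal edge joins the unknown of $s$ to an unknown of
$t$ or to $\bot$, and the latter is excluded. Every session of the root layer
of $Q$ can be reached from $s$ by such steps. So each of them has its only
$\Grp$ unknown in the class, which gives both claims.
\end{proof}

Since $\caG$ is connected, we can choose for each free class one edge of
$\caG$ that leaves it, its \emph{pin}, so that the pins and the internal edges
connect $\caG$. To do so, take a spanning tree of the graph of classes, rooted
at the class of $\bot$.

Let $\Gamma$ be the graph on all sessions with the following edges: those of
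$H$; an edge from each anchored session $s$ to the member of $F(s)$, if any;
an edge between the sessions of the two nodes of each pin; and an edge from
$*$ to every other session.

\begin{theorem}\label{thm:width}
For every reduced attack on a guarded protocol, the treewidth of $\Gamma$ is
at most a number computable from the protocol and the attack pattern.
\end{theorem}

\begin{proof}
We may delete $*$. For a component $Q$ of $H$, let $T(Q)$ consist of the
members of $F(s)$ for anchored $s\in Q$. If instead $Q$ contains a free class,
let $T(Q)$ consist of the session at the other end of its pin, if that session
is ordinary. By Lemma~\ref{lem:class} the two cases exclude each other. Every
remaining edge outside $H$ joins some $Q$ to $T(Q)$.

The size of $T(Q)$ is bounded, by Lemma~\ref{lem:anchored}. Moreover, at most
one member of $T(Q)$ lies outside $Q$. Indeed, by \eqref{eq:F} the set
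$F(s)\setminus Q$ is the same for all $s\in Q$, and $|F(s)|\leq1$ for anchored
$s$. Call this member $t(Q)$, when it exists.

Take a decomposition of each $Q$ from Lemma~\ref{lem:layer}, and add $T(Q)$ to
all its bags. The map that sends $Q$ to the component of $t(Q)$ is a partial
function, so each connected piece of its graph has at most one cycle. On each
cycle choose one $Q$, and add $t(Q)$ to all bags of that piece. For every
other $Q$ for which $t(Q)$ exists, link a bag of $Q$ to a bag containing
$t(Q)$ in the decomposition of the component of $t(Q)$. This gives a tree
decomposition of bounded width for each piece, and no edge joins two pieces.
\end{proof}

\section{The Decision Procedure}\label{sec:decision}

The values in an attack may be arbitrarily large, so we do not store them. We
store only which nodes are equal, and recover the values one coordinate at a
time.

\begin{definition}[Frame]
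A \emph{frame} is a finite structure whose elements are labelled by roles,
except for exactly one that is labelled by the pattern. Nodes are defined as
before. Binary relations list some pairs of atom nodes
(\emph{identifications}) and some pairs of $\Grp$ nodes (\emph{pins}). Unary
relations list some $\Msg$ nodes (\emph{zeros}).
\end{definition}

Let $\sim$ be the least equivalence on atom nodes that contains the
identifications and relates $(s,c)$ to $(t,c)$ for all $c\in C$. The
\emph{equations} of the frame say that corresponding arguments of equivalent
atom nodes are equal, that the two nodes of a pin are equal, and that zeros
are $0$.

Let $\alpha$ be a $\sim$-class. An \emph{$\alpha$-solution} gives each $\Msg$
unknown a coefficient in $\mathbb F_2$ and each $\Grp$ unknown an integer
coefficient in $[-M,M]$, so that all the equations hold. Here the coefficient
of a node is computed linearly, an atomic summand counting $1$ if its node is
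in $\alpha$ and $0$ otherwise. All $\Grp$ coefficients must be $0$ unless
$\alpha$ is a class of names. We impose three conditions.
\begin{itemize}
\item[(V1)] Equivalent atom nodes have the same head symbol, and the node of a
fresh variable is equivalent only to itself.
\item[(V2)] Each class $\alpha$ has exactly one $\alpha$-solution
$\lambda_\alpha$.
\item[(V3)] The relation ``$\lambda_\alpha$ is nonzero on an argument of a
node in $\beta$'' between classes $\alpha$ and $\beta$ is acyclic.
\end{itemize}
The \emph{vector} of a node is the family of its coefficients under all the
$\lambda_\alpha$. A $\Grp$ vector is \emph{available} from a set $Y$ of nodes
if it agrees with $0$, or with the vector of a $\Grp$ node of $Y$, except at
classes of names that meet $Y$. The set $Y$ is \emph{saturated} if it
contains:
\begin{itemize}
\item[(S1)] each output whose preceding inputs on its strand are in $Y$;
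\item[(S2)] each $\Msg$ node whose vector is a sum, possibly empty, of vectors
of $\Msg$ nodes of $Y$;
\item[(S3)] each $\Grp$ node whose vector is available from $Y$;
\item[(S4)] each atom node with a public head whose arguments are in $Y$,
where for a key derivation symbol the condition on the second argument is
instead that the sum of the first two vectors be available;
\item[(S5)] for each triple $(f,J,i)$ of rule (A), the $i$th argument of each
node of $Y$ with head $f$ whose arguments at the positions $J$ are in $Y$.
\end{itemize}
The frame is \emph{valid} if it satisfies (V1)--(V3) and
\begin{itemize}
\item[(V4)] every saturated set contains all the input nodes.
\end{itemize}

\begin{lemma}\label{lem:sound}
If there is a valid frame, then the pattern is reachable.
\end{lemma}

\begin{proof}
We give each class an atom, and each node the linear combination of these
atoms specified by its vector. Classes of constants get those constants, and
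classes of fresh variables get distinct nonces. A class with head $f$ gets $f$
applied to the values of the arguments of any of its nodes. The recursion is
well founded by (V3), and independent of the chosen node by (V1) and the
equations. This turns the elements of the frame into sessions. By induction on
terms, the value given to $(s,u)$ is $\val{s,u}$.

Generate the least saturated set one node at a time. We maintain an
interleaving of prefixes of the strands, with deducible inputs, after which
all generated nodes have deducible values. Steps (S2)--(S5) are justified by
rules (X), (E), (C) and (A). For (S1), extend the strand concerned up to the
given output. By (V4) all inputs are eventually deducible, and the remaining
events can then be appended.
\end{proof}

\begin{lemma}\label{lem:complete}
If the pattern is reachable, then there is a valid frame whose treewidth is at
most the bound of Theorem~\ref{thm:width}.
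\end{lemma}

\begin{proof}
Take a reduced attack, with its sessions as elements, its chosen pins, and all
$\Msg$ nodes of value $0$ as zeros. Identify two atom nodes if they have equal
values and their sessions are equal or adjacent in $\Gamma$. The treewidth is
at most that of $\Gamma$.

We first check that any two atom nodes with the same value $b$ are equivalent.
This is immediate if one belongs to $*$ or if $b\notin B$. If $b\in C$, each is
identified with the node for $b$ in its own session. If $b\in N_t$, each
belongs to $t$ or to an anchored session $s$ with $F(s)=\{t\}$, and so is
identified with the closed node for $b$ in $t$. Thus the classes correspond to
the local atoms, and (V1) holds.

The coefficients of a local atom in the actual values form a solution. The
difference of two solutions is a compatible marking on the $\Msg$ unknowns,
and so vanishes there by Proposition~\ref{prop:rigid}(a). On $\caG$ the
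difference is constant along internal edges and pins and is $0$ at $\bot$, so
it vanishes there too. This gives (V2). By Proposition~\ref{prop:rigid}(c) the
vector of a node is just its value, and (V3) follows.

For (V4), let $Y$ be saturated. We define \emph{good} values by recursion. A
$\Grp$ value is good if it is available from $Y$. A $\Msg$ value is good if
its part supported on local atoms is a sum of values of nodes of $Y$, and each
other atom of its support is compound, with a public head and good premises.
By (S2) and (S3), a node is in $Y$ iff its value is good.

Good values include $0$ and are closed under (X). They are closed under (E),
since a good name is local and its node is in $Y$. Consider (C) with good
premises. If the resulting atom is local, it is good by (S4), and otherwise it
is good by definition. Consider (A) applied to good values. If the analyzed
atom is local, the result is good by (S5). Otherwise the result is one of its
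premises, which are good.

So everything deducible from good values is good. By induction along the
attack, using (S1), all inputs and outputs are in $Y$.
\end{proof}

\begin{lemma}\label{lem:definable}
One can compute a CMSO sentence whose finite models are the valid frames.
\end{lemma}

\begin{proof}
A node is an element together with one of finitely many terms. So a set of
nodes is a tuple of sets of elements, and we can quantify over nodes and sets
of nodes. The relation $\sim$ is a transitive closure and hence definable. We
represent a class by any of its nodes.

Coefficients range over finite sets, so an assignment of coefficients is also
a tuple of sets. Each equation involves two nodes and is a first-order
condition on that tuple and $\sim$. Hence (V1), (V2) and the relations
``$\lambda_\alpha$ has value $j$ at this node'' are definable. So are the
acyclicity in (V3), availability, (S1) and (S3)--(S5).

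For (S2), the vector of a node is the sum of the vectors of a set $Z$ of
$\Msg$ nodes iff, for every $\alpha$, its coefficient is the parity of the
number of nodes of $Z$ with coefficient $1$. This uses counting modulo $2$.
Finally, (V4) quantifies over sets of nodes.
\end{proof}

\begin{theorem}[Decidability]\label{thm:main}
In the model of Section~\ref{sec:model}, given a well-formed guarded protocol
and a well-formed attack pattern, not necessarily guarded, it is decidable
whether the pattern is reachable.
\end{theorem}

\begin{proof}
Compute the bound $w$ of Theorem~\ref{thm:width} and the sentence of
Lemma~\ref{lem:definable}. By Lemmas~\ref{lem:sound} and~\ref{lem:complete},
the pattern is reachable iff the sentence has a finite model of treewidth at
most $w$. Theorem~\ref{thm:cmso} decides this.
\end{proof}

\section{Limits of the Result}\label{sec:limits}

We now show that a natural relaxation of each of (G1) and (G2) is undecidable.
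Both proofs reduce from reachability of a state $q_f$ of a two-counter machine
started in $(q_0,0,0)$ \cite{Minsky}. In both, all symbols are private and
there are no rules (A). The deducible messages are then exactly the sums of
outputs.

Comon-Lundh and Cortier \cite{CC} allow a role to use a different unknown in
each step, and prove decidability with exclusive-or when there are finitely
many nonces. One might hope to replace (G1) by this condition. That fails as
soon as a role can keep its fresh nonces from one step to the next.

\begin{theorem}\label{thm:xor}
Reachability is undecidable for well-formed protocols with exclusive-or and
fresh nonces and without the sort $\Grp$, even if each role has at most three
unknowns and these occur in disjoint intervals of the role.
\end{theorem}

\begin{proof}
Represent the counter values $i$ and $j$ by the \emph{counter atoms} $f^i(c)$
and $f^j(d)$. Each instruction is then a rule $(q,l_1,l_2)\to(q',r_1,r_2)$.
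Here $(l_1,r_1)$ is one of $(x,x)$, $(x,f(x))$, $(f(x),x)$ and $(c,c)$, and
$(l_2,r_2)$ is of the same form with $y$ and $d$. Take unary symbols $t_1$ and
$t_2$, and one for each state. The roles are
\begin{gather*}
[\,t_1(c)^+\,],\qquad [\,t_2(d)^+\,],\qquad [\,q_0(c\oplus d)^+\,],\\
[\,t_i(x)^-,\ t_i(f(x))^+\,]\quad(i=1,2),
\end{gather*}
and, for each rule,
\[
\begin{array}{l}
\fresh{n_1,n_2,n_3,n_4}\\[.5ex]
\quad[\ t_1(x)^-,\ (l_1\oplus n_1)^+,\ (r_1\oplus n_3)^+,\\[.5ex]
\quad\phantom{[\ }t_2(y)^-,\ (l_2\oplus n_2)^+,\ (r_2\oplus n_4)^+,\\[.5ex]
\quad\phantom{[\ }q(z)^-,\ (z\oplus n_1\oplus n_2)^-,\ q'(n_3\oplus n_4)^+\ ].
\end{array}
\]
The pattern is $[\,q_f(z)^-\,]$.

If $(q,i,j)$ is reachable, then the intruder can obtain $q(z)$ and
$z\oplus f^i(c)\oplus f^j(d)$ for some value $z$. Initially take
$z=c\oplus d$. For a step, run the role of the rule applied. The intruder
obtains $z\oplus n_1\oplus n_2$ by adding two outputs to
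$z\oplus l_1\oplus l_2$. The sum of two other outputs is
$(n_3\oplus n_4)\oplus r_1\oplus r_2$.

Conversely, consider an attack. By induction along it, each output is either a
single atom headed by some $t_i$ or a state, or the sum of a counter atom and
a nonce. Indeed, an input of the first kind must then be an earlier output, so
the arguments received under $t_1$ and $t_2$ have the forms $f^i(c)$ and
$f^j(d)$ respectively.

Define a linear map $\Phi$ that fixes the counter atoms, sends the nonces
$n_1,n_2,n_3,n_4$ of each session to its values of $l_1,l_2,r_1,r_2$, and
sends all other atoms to $0$. It vanishes on all outputs and hence on all
inputs. So a session that outputs $q'(n_3\oplus n_4)$ has received $q(z)$ with
$\Phi(z)=l_1\oplus l_2$, and $\Phi(n_3\oplus n_4)=r_1\oplus r_2$. By
induction, whenever $q(z)$ is output, $\Phi(z)=f^i(c)\oplus f^j(d)$ for a
reachable configuration $(q,i,j)$.
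\end{proof}

The second result concerns long-term exponents. It adapts the known encoding
of counters by commutativity and intersection \cite{VG}.

\begin{theorem}\label{thm:dh}
Reachability is undecidable for well-formed protocols that satisfy (G1), use
no fresh variables and no exclusive-or, and have at most one unknown per role,
if constant exponents may be applied to that unknown.
\end{theorem}

\begin{proof}
Represent the counters by $i\hat a_1+j\hat a_2$, for constants $a_1$ and
$a_2$. The roles $[\,p(0)^+\,]$ and $[\,p(X)^-,p(X+\hat a_i)^+\,]$ for $i=1,2$
make $p(v)$ obtainable exactly when $v$ represents two nonnegative counters.
The roles $[\,z_i(0)^+\,]$ and $[\,z_i(X)^-,z_i(X+\hat a_{3-i})^+\,]$ make
$z_i(v)$ obtainable exactly when, in addition, counter $i$ is zero. An
increment, a decrement and a zero test of counter $i$ are the roles
\begin{gather*}
[\,q(X)^-,\ q'(X+\hat a_i)^+\,],\qquad
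[\,q(X+\hat a_i)^-,\ p(X)^-,\ q'(X)^+\,],\\
[\,q(X)^-,\ z_i(X)^-,\ q'(X)^+\,].
\end{gather*}
Add the role $[\,q_0(0)^+\,]$. All messages are atoms, so each input is an
earlier output. Hence $q(v)$ can be output iff $(q,v)$ represents a reachable
configuration. The pattern is $[\,q_f(X)^-\,]$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusions}

For guarded protocols, the search over unboundedly many sessions reduces to
emptiness of a finite tree automaton, with no abstraction of nonces and no
bound on messages. Once redundant sessions are merged and the intruder's free
choices are removed, an attack is determined by equalities that form a graph
of bounded treewidth. The long sums that exclusive-or and exponentiation
produce are recovered from that graph one coordinate at a time.

The result concerns the reachability problem itself. We do not claim that the
search of Maude-NPA terminates on every guarded protocol. We have not
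implemented the procedure, and its bounds are far too large for direct use.
The exact complexity is open. So are the extensions to roles with several
unknown group elements, to unknown exponents, to multiplication of group
elements, and to properties such as agreement that require the absence of a
matching session.

\begin{thebibliography}{99}

\bibitem{ANB} H.~Andr\'eka, I.~N\'emeti, J.~van Benthem.
Modal languages and bounded fragments of predicate logic.
\emph{Journal of Philosophical Logic} 27, 1998.

\bibitem{BMV} D.~Basin, S.~M\"odersheim, L.~Vigan\`o.
OFMC: A symbolic model checker for security protocols.
\emph{International Journal of Information Security} 4, 2005.

\bibitem{CKRTdh} Y.~Chevalier, R.~K\"usters, M.~Rusinowitch, M.~Turuani.
Deciding the security of protocols with Diffie-Hellman exponentiation and
products in exponents. In \emph{FSTTCS}, 2003.

\bibitem{CKRTxor} Y.~Chevalier, R.~K\"usters, M.~Rusinowitch, M.~Turuani.
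An NP decision procedure for protocol insecurity with XOR.
\emph{Theoretical Computer Science} 338, 2005.

\bibitem{CCD} R.~Chr\'etien, V.~Cortier, S.~Delaune.
Decidability of trace equivalence for protocols with nonces.
In \emph{CSF}, 2015.

\bibitem{CC} H.~Comon-Lundh, V.~Cortier.
New decidability results for fragments of first-order logic and application to
cryptographic protocols. In \emph{RTA}, 2003.

\bibitem{CS} H.~Comon-Lundh, V.~Shmatikov.
Intruder deductions, constraint solving and insecurity decision in presence of
exclusive or. In \emph{LICS}, 2003.

\bibitem{Cou} B.~Courcelle.
The monadic second-order logic of graphs I: Recognizable sets of finite
graphs. \emph{Information and Computation} 85, 1990.

\bibitem{CE} B.~Courcelle, J.~Engelfriet.
\emph{Graph Structure and Monadic Second-Order Logic}.
Cambridge University Press, 2012.

\bibitem{DS} E.~D'Osualdo, F.~Stutz.
Decidable inductive invariants for verification of cryptographic protocols
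with unbounded sessions. In \emph{CONCUR}, 2020. arXiv:1911.05430.

\bibitem{DG} D.~Dougherty, J.~Guttman.
Decidability for lightweight Diffie-Hellman protocols. In \emph{CSF}, 2014.

\bibitem{DHRS} J.~Dreier, L.~Hirschi, S.~Radomirovi\'c, R.~Sasse.
Automated unbounded verification of stateful cryptographic protocols with
exclusive OR. In \emph{CSF}, 2018.

\bibitem{DLMS} N.~Durgin, P.~Lincoln, J.~Mitchell, A.~Scedrov.
Multiset rewriting and the complexity of bounded security protocols.
\emph{Journal of Computer Security} 12, 2004.

\bibitem{EMM} S.~Escobar, C.~Meadows, J.~Meseguer.
State space reduction in the Maude-NRL Protocol Analyzer.
arXiv preprint, May 2011.

\bibitem{EG} S.~Even, O.~Goldreich.
On the security of multi-party ping-pong protocols. In \emph{FOCS}, 1983.

\bibitem{Fro} S.~Fr\"oschle.
Leakiness is decidable for well-founded protocols. In \emph{POST}, 2015.

\bibitem{GSB} S.~Giampietro, R.~Sasse, D.~Basin.
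Beyond the finite variant property: Extending symbolic Diffie-Hellman group
models. arXiv:2601.21910, 2026.

\bibitem{Gra} E.~Gr\"adel.
On the restraining power of guards. \emph{Journal of Symbolic Logic} 64, 1999.

\bibitem{KT} R.~K\"usters, T.~Truderung.
Reducing protocol analysis with XOR to the XOR-free case in the Horn theory
based approach. In \emph{CCS}, 2008. arXiv:0808.0634.

\bibitem{Lowe} G.~Lowe.
Towards a completeness result for model checking of security protocols.
\emph{Journal of Computer Security} 7, 1999.

\bibitem{MP} P.~Madhusudan, G.~Parlato.
The tree width of auxiliary storage. In \emph{POPL}, 2011.

\bibitem{MS} J.~Millen, V.~Shmatikov.
Symbolic protocol analysis with an Abelian group operator or Diffie-Hellman
exponentiation. \emph{Journal of Computer Security} 13, 2005.

\bibitem{Minsky} M.~Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

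\bibitem{RSS} R.~Ramanujam, V.~Sundararajan, S.~P.~Suresh.
Protocol insecurity with finitely many sessions and XOR.
arXiv:2506.24072, 2025.

\bibitem{RS} R.~Ramanujam, S.~P.~Suresh.
Tagging makes secrecy decidable with unbounded nonces as well.
In \emph{FSTTCS}, 2003.

\bibitem{RobSey} N.~Robertson, P.~Seymour.
Graph minors V: Excluding a planar graph.
\emph{Journal of Combinatorial Theory, Series B} 41, 1986.

\bibitem{SV} H.~Seidl, K.~N.~Verma.
Flat and one-variable clauses for single blind copying protocols: The XOR
case. In \emph{RTA}, 2009.

\bibitem{VG} K.~N.~Verma, J.~Goubault-Larrecq.
Alternating two-way AC-tree automata.
\emph{Information and Computation} 205, 2007.

\end{thebibliography}

\end{document}
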